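# Data Sharpening on Unknown Manifolds of Minimal Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how smooth a $d$-dimensional manifold carrying the predictor must be for an ambient $C^s$ regression function, $s>1$, to be estimable at the rate $n^{-s/(2s+d)}$ at almost every point. Let $\omega$ be a modulus of continuity for the tangent planes, and let the design have a density on the manifold. The rate is attainable almost everywhere on every such manifold if and only if $\int_0\omega(r)^{d/(s-1)}dr/r<\infty$. Over all $C^1$ manifolds, the rate multiplied by $(\log n)^b$ is attainable almost everywhere if and only if $b>(s-1)/(2s+d)$. The upper bounds come from data sharpening with a residual step that uses a wider window than the initial fit. For continuous positive design density and variance function, the estimator is asymptotically normal at almost every point, with the variance of flat space. The wider window is necessary: on a generic $C^\beta$ graph with $1<\beta<s$, every estimator using only responses within distance $O(n^{-1/(2s+d)})$ misses the rate at almost every point.

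**Keywords** Data Sharpening, Dini Condition, Nonparametric Regression, Manifold, Pointwise Rate

## 1 Introduction

Data sharpening lowers the bias of a smoother by smoothing its residuals and adding the result to the original fit. The device goes back to twicing [14] and was developed for kernel regression in [6]. In $\mathbb R^d$ it is one of several ways to obtain a bias of order $h^s$, and with it the optimal rate $n^{-s/(2s+d)}$ of [12]. A high-order kernel or a local polynomial does equally well there.

Suppose now that the predictor lies on an unknown $d$-dimensional manifold in $\mathbb R^p$. By calculations that its authors call semi-heuristic, [4] argued that ambient local polynomials attain the $d$-dimensional rate at every interior point, for every integer $s\ge2$, as soon as there is a $C^1$ chart. A $C^1$ chart is also the assumption of the recent pointwise theory in [16]. Data sharpening was brought to this setting in [10], with $s=4$ and a $C^3$ chart. Confidence intervals and bandwidth selection were left open there.

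In all these works the manifold may be less smooth than the regression function. Read in a chart, the function then need not be $C^s$, and the Euclidean theory does not apply. The expansions in [4] and [10] do not close this gap, since they invert a $p\times p$ moment matrix whose limit has rank $d$. The gap does not arise on smooth manifolds [1], [5], or for $s\le1$, where only the mass of balls matters [9]. For integrated risk, covering numbers give the rate up to logarithms [8], [13], but this does not settle the rate at a fixed point. For density estimation, [3] shows how singular points of a known domain can change pointwise rates.

Our aim is to find exactly what the pointwise rate requires. If the tangent planes have modulus of continuity $\omega$, the answer for almost every point is

$$\int_0^{1/2}\omega(r)^{d/(s-1)}\,\frac{dr}{r}<\infty. \tag{1}$$

Under (1), a data sharpening estimator attains the rate almost everywhere, for every design with a density on the manifold. Thus Hölder continuous tangents suffice for every $s$, however large. If (1) fails, then on a generic graph with modulus $\omega$ no estimator attains the rate, at almost every point, even if the manifold is known. In particular, a $C^1$ chart is not enough for any $s>1$. We also give a series test for how far from the target an estimator must look. On $C^\beta$ manifolds with $1<\beta<s$, the usual bandwidth times $(\log n)^{1/d}$ is too short in general, and any higher power of the logarithm is enough.

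Several ingredients are borrowed. The initial fit is the tangent plane estimator of [5] with a higher degree. The residual weights are balancing weights in the sense of [17]. Choosing weights to minimize a risk bound computed from the design follows [11] and [7]. Lemma 1 combines barycentric spanners [2] with a peeling argument of the kind used for coresets [15].

Section 2 defines the estimators and Section 3 states the results. Section 4 compares them with [4] and [10] in specific cases, and Section 5 concludes. The proofs are in Section 6, with three lemmas in the supplementary material.

## 2 Model and Data Sharpening

We abbreviate Local Polynomial by LP and Data Sharpening by DS.

### 2.1 Model

We observe

$$Y_i=m(X_i)+v(X_i)^{1/2}\varepsilon_i,\qquad i=1,\dots,n.$$

The $X_i\in\mathbb R^p$ are i.i.d. with law $\mu$. The $\varepsilon_i$ are i.i.d. with mean 0 and variance 1, independent of the $X_i$. The function $v$ is bounded. The dimensions $1\le d<p$ are fixed.

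Fix $s>1$, put $\ell=\lfloor s\rfloor$, and let

$$\|m\|_s=\max_{|\alpha|\le\ell}\sup|\partial^\alpha m|+\max_{|\alpha|=\ell}\sup_{x\ne y}\frac{|\partial^\alpha m(x)-\partial^\alpha m(y)|}{\|x-y\|^{s-\ell}}.$$

The Banach space $C^s$ consists of the functions on $\mathbb R^p$ for which this norm is finite and the last quotient tends to zero as $\|x-y\|\to0$, uniformly on compact sets. For integer $s$ these are the functions with $s$ bounded continuous derivatives.

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ such that $\omega(r)/r$ is nonincreasing. An embedded $d$-dimensional $C^1$ manifold $\mathcal X\subset\mathbb R^p$ without boundary is *of class $C^{1,\omega}$* if, near each point and after a rotation, it is the graph of a map $g$ with $\|\nabla g(z)-\nabla g(z')\|\le A\omega(\|z-z'\|)$ for some $A$. The choice $\omega\equiv1$ gives all $C^1$ manifolds.

To cover logarithmic losses, fix $b\ge0$ and put $b^*=b(2s+d)/d$ and

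$$t_n=n^{-s/(2s+d)}(\log n)^b,\qquad h_n=n^{-1/(2s+d)}(\log n)^{-2b/d}.$$

Then $nh_n^dt_n^2=1$ and $t_n=h_n^s(\log n)^{b^*}$. The main case is $b=0$. An estimator *attains $t_n$ at $x$* if $\widehat m_n(x)-m(x)=O_p(t_n)$ for every $m\in C^s$.

### 2.2 Data Sharpening

Let $I_1$ index the first $N$ observations and $I_2$ the next $N'$. We use two bandwidths $h\le H$.

The first step uses $I_1$. Put $K_j(y)=K(\|X_j-y\|/h)$. Let $\widehat\pi_y$ be the orthogonal projection onto the $d$ leading eigenvectors of $\sum_{j\in I_1}K_j(y)(X_j-y)(X_j-y)^T$. Let $\widehat P$ minimize

$$\sum_{j\in I_1}K_j(y)\{Y_j-P(\widehat\pi_y(X_j-y))\}^2$$

over polynomials $P$ of degree at most $\ell$ on the range of $\widehat\pi_y$. Define

$$\widehat m_{LP}(y)=\widehat P(0)=\sum_{j\in I_1}l_j(y)Y_j,$$

with $l(y)=0$ if $\widehat\pi_y$ or $\widehat P$ is not unique.

The second step smooths the residuals $r_i=Y_i-\widehat m_{LP}(X_i)$, $i\in I_2$. Let $\phi$ be the vector of the $D=\binom{p+\ell}{\ell}$ monomials of degree at most $\ell$ on $\mathbb R^p$. The errors of the first step on these monomials form the observable vector

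$$\xi(y)=\phi(y)-\sum_{j\in I_1}l_j(y)\phi(X_j).$$

Let $a=(a_i)_{i\in I_2}$ minimize the Euclidean norm $\|a\|$ subject to

$$\sum_ia_i\xi(X_i)=\xi(x),\qquad \sum_i|a_i|\le D,\qquad a_i=0\ \text{ if }\|X_i-x\|>H. \tag{2}$$

Put $a=0$ if (2) has no solution. The DS estimator is

$$\widehat m_{DS}(x)=\widehat m_{LP}(x)+\sum_{i\in I_2}a_ir_i. \tag{3}$$

### 2.3 Data-based tuning

The following variant uses only the value of $s$. Let $N=N'$ be the largest power of 2 with $2N\le n$. For each $H\in\{1,1/2,\dots,1/N\}$, let the first-step weights $l(y)$ minimize

$$\Big\{\sum_{|\alpha|\le\ell}H^{s-|\alpha|}\Big|1(\alpha=0)-\sum_jl_j(X_j-y)^\alpha\Big|+\sum_j|l_j|\,\|X_j-y\|^s\Big\}^2+\|l\|^2,$$

and call the minimum $e_H(y)^2$. Define $\xi$ and $r_i$ from these weights. Choose $H$ and $a$, with $a_i=0$ for $\|X_i-x\|>H$, to minimize

$$\Big\{e_H(x)+\sum_i|a_i|e_H(X_i)+\Big\|\xi(x)-\sum_ia_i\xi(X_i)\Big\|\Big\}^2+\|a\|^2,$$

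taking the largest $H$ in case of ties. Call this minimum $U(x)^2$, and write $\widetilde m_{DS}(x)$ for the resulting estimator (3). For fixed $H$ both problems are strictly convex.

## 3 Theory

### 3.1 Assumptions

Theorems 1 and 2 use the following conditions.

1. The law $\mu$ has a continuous positive density $f$ with respect to volume on a manifold $\mathcal X$ of class $C^{1,\omega}$.
2. The function $v$ is continuous and positive.
3. The kernel $K\ge0$ is Lipschitz, vanishes on $[1,\infty)$, and has $K(0)>0$.
4. For $2^j\le n<2^{j+1}$,
$$N'=\lceil 2^j/M_j\rceil,\quad N=N'(\lfloor n/N'\rfloor-1),\quad h=\kappa h_N,\quad H=\lambda_jh.$$
Here $\kappa>0$, $\lambda_j\ge1$, and the positive integers $M_j\le j$ tend to infinity. In particular $N/n\to1$.
5. We have $\sum_jM_j^3\lambda_j^{-d}<\infty$, $H\to0$, and $H^{s-1}h\,\omega(h)=O(t_n)$.

### 3.2 Notation

Let $\psi$ be the vector of monomials of degree at most $\ell$ on $\mathbb R^d$, beginning with 1. Put

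$$S=\int_{\mathbb R^d}\psi\psi^TK(\|u\|)\,du,\qquad K^*(u)=e_1^TS^{-1}\psi(u)K(\|u\|),\qquad R(K^*)=\int_{\mathbb R^d}(K^*)^2.$$

The general form of the integral in (1) is

$$J(\omega,b)=\int_0^{1/2}\Big\{\frac{\omega(r)}{(\log 1/r)^{b^*}}\Big\}^{d/(s-1)}\frac{dr}{r}.$$

By monotonicity, for every $c>0$,

$$J(\omega,b)<\infty\iff\sum_j\{\omega(2^{-cj})/j^{b^*}\}^{d/(s-1)}<\infty. \tag{4}$$

For a real function $g$ on $I=[0,1]^d$, let $\varphi_g(z)=(z,g(z),0,\dots,0)\in\mathbb R^p$. Let $\mu_g$ be the law of $\varphi_g(Z)$ with $Z$ uniform on $(0,1)^d$. Let $\mathcal G_\omega$ be the closure of $C^\infty(I)$ in the norm

$$\sup|g|+\sup\|\nabla g\|+\sup_{z\ne z'}\|\nabla g(z)-\nabla g(z')\|/\omega(\|z-z'\|),$$

and let $\mathcal G^\beta$ be its closure in $\|\cdot\|_\beta$. For $g\in\mathcal G_\omega$, the law $\mu_g$ satisfies Assumption 1. A property holds for *generic* $g$ if it holds on a dense $G_\delta$ set.

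An estimator has *range $O(\rho_n)$ at $x$* if, for some $C$, it is a function of $X_1,\dots,X_n$ and of those $Y_i$ with $\|X_i-x\|\le C\rho_n$.

### 3.3 Asymptotic Conditional Bias and Variance

**Theorem 1.** Under Assumptions 1–5 there is a set $\mathcal X_0$ with $\mu(\mathcal X_0)=1$, depending only on $\mu$, the kernel and the tuning, such that for $x\in\mathcal X_0$,

$$\sup_{\|m\|_s\le1}\big|Bias[\widehat m_{DS}(x)|X_1,\dots,X_n]\big|=O_p(t_n),$$

$$Var[\widehat m_{DS}(x)|X_1,\dots,X_n]=\frac1{nh^d}\,\frac{v(x)R(K^*)}{f(x)}\,(1+o_p(1)).$$

For each fixed $m\in C^s$, the conditional bias is $o_p(t_n)$.

**Remark 1.** Assumptions 4 and 5 can be met whenever $J(\omega,b)<\infty$. Take

$$\lambda_j=\min\Big[j^2,\ \{j^{b^*}/\omega(2^{-j/(2s+d)})\}^{1/(s-1)}\Big].$$

Then $\sum\lambda_j^{-d}<\infty$ by (4), and $M_j$ need only grow slowly enough. The single choice $\lambda_j=j^2$, $M_j=\lceil\log(j+1)\rceil$ serves all Hölder moduli. For $b=0$ the bias is $O_p(h^s)$. The variance is that of the LP estimator in $\mathbb R^d$, so the second step adds none asymptotically.

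### 3.4 Asymptotic Normality

**Theorem 2.** Under Assumptions 1–5, for $x\in\mathcal X_0$ and $m\in C^s$,

$$\sqrt{nh^d}\,\{\widehat m_{DS}(x)-m(x)\}\xrightarrow{D}N\big(0,\ v(x)R(K^*)/f(x)\big).$$

**Remark 2.** Let $\widehat v(x)$ be any consistent estimator of $v(x)$, and let $z_{\alpha/2}$ be the upper normal quantile. By Theorem 2 and Lemma 2, the interval $\widehat m_{DS}(x)\pm z_{\alpha/2}\widehat v(x)^{1/2}\|l(x)\|$ has asymptotic coverage $1-\alpha$ for each $x\in\mathcal X_0$ and each fixed $m\in C^s$. No chart is needed to compute it.

### 3.5 Risk under Data-based Tuning

The next result does not use Assumptions 1–5.

**Theorem 3.** Let $J(\omega,b)<\infty$. Let $\mu$ be absolutely continuous with respect to $d$-dimensional Hausdorff measure on a countable union of manifolds of class $C^{1,\omega}$. Then for $\mu$-almost every $x$ and every $A<\infty$,

$$\sup_{\|m\|_s\le A}E\{\widetilde m_{DS}(x)-m(x)\}^2=O(t_n^2).$$

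### 3.6 Necessity of the Conditions

In this subsection the errors are standard normal and $v\equiv1$. The lower bounds also cover estimators that know $\mu$.

**Theorem 4.** Let $J(\omega,b)=\infty$. For generic $g\in\mathcal G_\omega$ and $\mu_g$-almost every $x$, no estimator attains $t_n$ at $x$.

Theorems 3 and 4 together give the main conclusion.

**Corollary.** There is an estimator that attains $t_n$ at $\mu$-almost every point, for every $\mu$ having a density on a manifold of class $C^{1,\omega}$, if and only if $J(\omega,b)<\infty$.

**Theorem 5.** Let $b=0$ and $1<\beta<s$. Let $\rho_n=L_nn^{-1/(2s+d)}$, where $L_n\ge1$ is nondecreasing.

1. If $\sum_n1/(nL_n^d)<\infty$, then $\widehat m_{DS}$ can be tuned to have range $O(\rho_n)$ and to satisfy Assumptions 4 and 5 for all Hölder moduli.
2. If $\sum_n1/(nL_n^d)=\infty$, then for generic $g\in\mathcal G^\beta$ and $\mu_g$-almost every $x$, no estimator of range $O(\rho_n)$ attains $n^{-s/(2s+d)}$ at $x$.

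**Remark 3.** In both lower bounds one null set serves all estimators. The proofs show that, for each estimator, the functions $m$ for which the error is $O_p(t_n)$ form a meagre subset of $C^s$. The failure occurs along a subsequence of sample sizes that depends on $x$.

## 4 Theoretical comparison

### 4.1 Origin of the exponent

Here is an informal reading of the proofs for $b=0$. Within distance $h$, the manifold leaves its tangent plane by about $h\omega(h)$. The first step can therefore have a bias of that size, whatever its degree. The second step cancels this bias for the Taylor polynomial of $m$. The remainder has gradient $O(H^{s-1})$, so the bias drops to $O(h^s+H^{s-1}h\omega(h))$. This permits $H/h\asymp\omega(h)^{-1/(s-1)}$.

The cancellation needs other points in the window whose first-step errors reproduce those at $x$. By Lemma 1, they are lacking for a fraction of order at most $(h/H)^d=\omega(h)^{d/(s-1)}$ of the points. Condition (1) says that these fractions are summable over dyadic scales.

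### 4.2 Case of a logarithmic or constant modulus

The Corollary gives the following criteria for attaining $n^{-s/(2s+d)}(\log n)^b$ almost everywhere on every manifold of a class.

| Tangent planes | Necessary and sufficient condition |
|---|---|
| Hölder continuous | none ($b=0$ is attainable) |
| Modulus $(\log 1/r)^{-a}$ for small $r$ | $ad+b(2s+d)>s-1$ |
| Continuous | $b>(s-1)/(2s+d)$ |

Theorem 2.1 of [4] concerns $s=2$ and a $C^1$ chart. In that generality the rate $n^{-2/(4+d)}$ can fail at almost every point, for every estimator. It is restored by a factor $(\log n)^b$ exactly when $b>1/(4+d)$.

### 4.3 Case of a $C^3$ chart

Take $s=4$ and $\beta=3$, as in [10]. With a compactly supported kernel and $h\asymp n^{-1/(8+d)}$, the estimator of [10] has range $O(h)$. So does an LP estimator of any degree, regularized or not, after any fixed number of twicing steps. By Theorem 5 with $L_n=1$, all of these miss the rate $n^{-4/(8+d)}$ at almost every point of a generic $C^3$ graph. The estimator (3) attains it at almost every point of the same graph.

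Hence a $C^3$ chart and a smooth density do not by themselves give the rate stated in [10]. That paper has further conditions tying the chart to Euclidean balls, which we do not examine.

## 5 Conclusion

The intrinsic pointwise rate holds almost everywhere throughout the class $C^{1,\omega}$ exactly under the Dini condition (1). On manifolds rougher than the regression function, attaining it generally requires responses from beyond the usual bandwidth. Data sharpening supplies these through its residual step. It also gives pointwise confidence intervals and, in a variant, tuning that needs neither the chart nor the dimension.

The smoothness $s$ is assumed known, and the constants depend on $p$. The results do not identify the exceptional null set and do not give confidence bands. We have not studied finite-sample performance.

## 6 Proof

Constants $C$ and $c$ may change from line to line. We write $T_y$ for the tangent space at $y$ and $\pi_y$ for the orthogonal projection onto it.

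### 6.1 Proof of Theorem 1

It suffices to treat almost every $x$ in a compact set $\mathcal K_0\subset\mathcal X$. Choose a compact $\mathcal K\subset\mathcal X$ containing all points of $\mathcal X$ within some positive distance of $\mathcal K_0$.

*Existence of the weights.* Let $2^j\le n<2^{j+1}$ and $k=\lceil M_jNh^d\rceil$. Let $q_n(x)$ be the probability that (2) has no solution with $\|a\|^2\le D/k$. Partition $\mathcal K_0$ into at most $CH^{-d}$ Borel sets of diameter at most $H$. Given the design points in $I_1$, the map $\xi$ is fixed. Lemma 1 and $N/N'\le2M_j$ give

$$\int_{\mathcal K_0}q_n\,d\mu\le CkH^{-d}/N'\le CM_j^2\lambda_j^{-d}.$$

The function $q_n$ depends on $n$ only through $(j,N)$, and for each $j$ there are at most $2M_j$ values of $N$. By Assumption 5, the sum of these integrals over all pairs $(j,N)$ is finite. Hence $q_n(x)\to0$ for almost every $x\in\mathcal K_0$.

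Fix such an $x$. With probability tending to one, the conclusions of Lemma 2 hold on $\mathcal K$, and $a$ satisfies (2) with

$$\|a\|^2\le D/(M_jNh^d)=o(1/(nh^d)). \tag{5}$$

We work on this event.

*Bias.* Put $\Delta_yG=G(y)-\sum_jl_j(y)G(X_j)$. The conditional bias is

$$-\Delta_xm+\sum_ia_i\Delta_{X_i}m. \tag{6}$$

By (2), it vanishes for polynomials of degree at most $\ell$. We may therefore replace $m$ by $G=m-P_x$, where $P_x$ is the Taylor polynomial of degree $\ell$ at $x$.

Let $\eta_n$ be the second term in the definition of $\|m\|_s$, with the supremum restricted to the ball $B(x,3H)$. Then $\eta_n\le\|m\|_s$, and $\eta_n\to0$ for fixed $m\in C^s$. For $u,y$ in this ball, Taylor's theorem gives

$$\|\nabla G(u)\|\le C\eta_nH^{s-1},\qquad |G(u)-G_y(u)|\le C\eta_n\|u-y\|^s, \tag{7}$$

where $G_y$ is the Taylor polynomial of $G$ of degree $\ell$ at $y$.

Let $y\in\mathcal X$ with $\|y-x\|\le H$. Since $\|\widehat\pi_y-\pi_y\|\le1/2$, the restriction of $\widehat\pi_y$ to $T_y$ has an inverse $A_y$ of norm at most 2. For $u\in\mathcal X$ with $\|u-y\|\le h$, put

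$$\bar u=y+A_y\widehat\pi_y(u-y).$$

The normal component $\nu$ of $u-y$ has $\|\nu\|\le Ch\omega(h)$, and $u-\bar u=\nu-A_y\widehat\pi_y\nu$. Also $\|\bar u-y\|\le2h$. By (7),

$$|G(u)-G_y(\bar u)|\le C\eta_n\{H^{s-1}h\omega(h)+h^s\}\le C\eta_nt_n.$$

Now $G_y(\bar u)$ is a polynomial of degree at most $\ell$ in $\widehat\pi_y(u-y)$, with constant term $G(y)$. The first step reproduces it, and $\sum_j|l_j(y)|\le C$ by Lemma 2. Hence $|\Delta_yG|\le C\eta_nt_n$. Since $\sum|a_i|\le D$, the absolute value of (6) is at most $C\eta_nt_n$. This proves both bias statements.

*Variance.* With $\epsilon_i=v(X_i)^{1/2}\varepsilon_i$, the centred estimator is

$$\sum_{j\in I_1}l_j(x)\epsilon_j+\Big\{\sum_{i\in I_2}a_i\epsilon_i-\sum_{j\in I_1}\sum_{i\in I_2}a_il_j(X_i)\epsilon_j\Big\}. \tag{8}$$

Restrict $i$ to indices with $\|X_i-x\|\le H$. By Lemma 2, the matrix $(|l_j(X_i)|)$ has bounded row sums and column sums. The Cauchy–Schwarz inequality gives

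$$\sum_j\Big(\sum_ia_il_j(X_i)\Big)^2\le\sum_j\Big(\sum_i|l_j(X_i)|\Big)\Big(\sum_ia_i^2|l_j(X_i)|\Big)\le C\|a\|^2.$$

By (5), the braces in (8) have conditional variance $o(1/(nh^d))$. The variance of the first sum is given by Lemma 2, and $N/n\to1$. □

### 6.2 Proof of Theorem 2

We have $nh^dt_n^2\to\kappa^d$. Thus the bias and the braces in (8) are $o_p((nh^d)^{-1/2})$. By Lemma 2,

$$\max_jl_j(x)^2v(X_j)\Big/\sum_jl_j(x)^2v(X_j)=O_p(1/(nh^d))\to0.$$

The errors are i.i.d. with finite variance, so the first sum in (8) satisfies Lindeberg's condition given the design, in probability. Lemma 2 gives its limiting variance. □

### 6.3 Proof of Theorem 3

*A conditional risk bound.* Let $x$ lie in a bounded set and $\|m\|_s\le A$. Write $m=P_x+G$ as before. For $\|y-x\|\le H$ and $|\alpha|\le\ell$, we have $|\partial^\alpha G(y)|\le CH^{s-|\alpha|}$. Also $|G(u)-G_y(u)|\le C\|u-y\|^s$ for all $u$. Hence $|\Delta_yG|\le Ce_H(y)$.

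The coefficients of $P_x$ are bounded, so its contribution to (6) is at most $C\|\xi(x)-\sum a_i\xi(X_i)\|$. The conditional standard deviation is at most $C\{\|l(x)\|+\sum|a_i|\|l(X_i)\|+\|a\|\}$. Therefore

$$E[\{\widetilde m_{DS}(x)-m(x)\}^2|X_1,\dots,X_n]\le CU(x)^2.$$

Trying $H=1$ and $a=0$, and then $l=0$, shows that

$$U(x)\le Ce_1(x)\le C. \tag{9}$$

It remains to prove $EU(x)^2=O(t_N^2)$ almost everywhere.

*The first step.* By Lebesgue's density theorem and Egorov's theorem, $\mu$-almost all points are covered by countably many sets $\mathcal K=\varphi(E_0)$ with these properties:

- $\varphi:I\to\mathbb R^p$ is a chart whose gradient has modulus $C\omega$;
- $\mu$ dominates a positive multiple of the image under $\varphi$ of Lebesgue measure on a Borel set $E\subset I$;
- $E_0\subset E$ is compact, and $E$ fills at least half of every sufficiently small dyadic cube meeting $E_0$.

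Fix one such set. We may generate the sample so that each $X_j$, independently with a fixed positive probability, equals $\varphi(Z_j)$ with $Z_j$ uniform on $E$.

Let $h$ run over the dyadic numbers in $[N^{-1/(2+d)}/2,\,h_N]$. Let $Q$ be a dyadic cube of side $h$ meeting $E_0$. By compactness there is $c>0$ such that every polynomial of degree at most $\ell$ with unit coefficient norm exceeds $c$ in absolute value on three quarters of the unit cube. So the Gram matrix of the monomials rescaled to $Q$, averaged over $Q\cap E$, has least eigenvalue bounded below.

Apply Bernstein's inequality to the entries of the empirical Gram matrices, and take a union bound. We obtain an event $\mathcal A_N$, independent of the observations in $I_2$, with probability at least $1-CN^{-2}$. On it, for all such $h$ and $Q$, the least squares polynomial fit to the $Z_j\in Q$, evaluated at any $z\in Q$, has weights with

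$$\sum_j|l_j|\le C,\qquad \|l\|\le Ct(h),\qquad\text{where } t(h)=(Nh^d)^{-1/2}.$$

For $1\le|\alpha|\le\ell$, the function $(\varphi(z')-\varphi(z))^\alpha$ differs on $Q$ by $O(h^{|\alpha|}\omega(h))$ from a homogeneous polynomial of degree $|\alpha|$ in $z'-z$. Using these weights in the definition of $e_H$, we obtain on $\mathcal A_N$

$$e_H(y)\le C\{H^{s-1}h\omega(h)+h^s+t(h)\},\qquad y\in\mathcal K,\ H\ge h. \tag{10}$$

*The second step.* Let $H(h)$ be the largest dyadic number not exceeding

$$\min\big[1,\{t(h)/(h\omega(h))\}^{1/(s-1)}\big].$$

Since $t(h)\ge h^s$, we have $H(h)\ge h$, and (10) gives $e_{H(h)}\le Ct(h)$ on $\mathcal K$. Apply Lemma 1 with $k=\lceil Nh^d\rceil$ and a partition of $\mathcal K$ into at most $CH(h)^{-d}$ sets of diameter at most $H(h)$. For a suitable $C_1$,

$$\int_{\mathcal K}\mathbb P(U(x)>C_1t(h),\ \mathcal A_N)\,d\mu(x)\le C\Big(\frac h{H(h)}\Big)^d\le Ch^d+C\Big\{\frac{h^s\omega(h)}{t(h)}\Big\}^{d/(s-1)}. \tag{11}$$

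For the smallest $h$ we have $t(h)\ge h$, so $H(h)=1$. By (9), $U\le C_1t(h)$ then holds throughout $\mathcal K$ on $\mathcal A_N$. Successive values of $t(h)$ have ratio $2^{d/2}$, and the least is of order $t_N$. Using (9) off $\mathcal A_N$, we get

$$EU(x)^2\le C\{t_N^2+W_N(x)\},\qquad W_N(x)=\sum_ht(h)^2\,\mathbb P(U(x)>C_1t(h),\ \mathcal A_N).$$

For fixed $N$, the product $t(h)^2\{h^s/t(h)\}^{d/(s-1)}$ is proportional to the positive power $h^{d(1+d/2)/(s-1)}$. Summing (11) therefore yields

$$t_N^{-2}\int_{\mathcal K}W_N\,d\mu\le Ch_N^d\log N+C\{\omega(h_N)/(\log N)^{b^*}\}^{d/(s-1)}.$$

By (4), this is summable over $N=2^j$. Hence $W_N(x)/t_N^2\to0$ for almost every $x\in\mathcal K$. Finally, $t_N\asymp t_n$. □

### 6.4 Proof of Theorems 4 and 5

For the first part of Theorem 5, take $\lambda_j=\min(L_{2^j},j^2)$ and let $M_j$ grow slowly. Cauchy condensation gives $\sum\lambda_j^{-d}<\infty$, and the estimator uses only responses within distance $H+h$ of $x$.

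We prove the two lower bounds together. Case A is Theorem 4, in the space $\mathcal G_\omega$. Case B is the second part of Theorem 5, in $\mathcal G^\beta$.

*Reduction.* For an integer $k\ge4$, let $\mathcal O_k$ be the set of $g$ with the following property. There are finitely many disjoint closed cubes $Q'\subset I$, of total volume greater than $1-3/k$. For each of them there are $n\ge k$, a closed set $\Omega\subset I$, and $F\in C^s$ with $\|F\|_s\le1$, such that

$$F\circ\varphi_g>kt_n\ \text{ on }Q',\qquad n\int_\Omega(F\circ\varphi_g)^2\,dz<1. \tag{12}$$

In Case A we require $\Omega=I$. In Case B we require that $\Omega$ contain the $k\rho_n$-neighbourhood of $Q'$.

The set $\mathcal O_k$ is open. If each $\mathcal O_k$ is dense, generic $g$ belongs to all of them. Almost every $z$ then lies in one of the cubes for infinitely many $k$, and Lemma 3 applies at $x=\varphi_g(z)$ with $V_k=\varphi_g(\Omega)$. It remains to prove density.

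Fix $k$, $g_0\in C_c^\infty(\mathbb R^d)$ and $\tau\in(0,1)$. Below, $C$ may depend on $k$ and $g_0$, but not on $\tau$, $B$ or $i$.

*Scales.* Put $\delta_i=2^{-i}$. For large $i$, let $n_i$ be the largest integer with $h_{n_i}^d\ge9k^2\delta_i^d$. Then

$$k\le n_i\le2^{(2s+d)i},\qquad h_{n_i}\le C\delta_i,\qquad t_{n_i}\le C\delta_i^si^{b^*}. \tag{13}$$

Define heights $\theta_i$ and ratios $\gamma_i$ by

$$\text{A:}\quad\theta_i=\tau\delta_i\omega(\delta_i),\quad\gamma_i=\{i^{b^*}/\omega(\delta_i)\}^{1/(s-1)};\qquad\qquad\text{B:}\quad\theta_i=\tau\delta_i^\beta,\quad\gamma_i=L_{n_i}.$$

In both cases $\theta_{i+1}\le\theta_i/2$, and $\gamma_i\ge1$ is nondecreasing. Also $\sum\gamma_i^{-d}=\infty$, by (4) in Case A, and by (13) and condensation in Case B. Let $H_i$ be the smallest power of 2 that is at least $B\gamma_i\delta_i$, where $B\ge8$ is a constant specified below. The ratio $H_i/\delta_i$ is nondecreasing.

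Call $i$ a *record* if $\gamma_i2^{-i/2}\le\gamma_{i'}2^{-i'/2}$ for all earlier $i'$. If $i$ is not a record and $i'$ is the last record before it, then $\gamma_i^{-d}\le2^{-d(i-i')/2}\gamma_{i'}^{-d}$. So the series still diverges over the records. For records $i'<i$ we have $H_i\le2\cdot2^{-(i-i')/2}H_{i'}$.

Keep the records in a suitable residue class modulo a large integer, and discard finitely many. This gives a set $\mathcal I$ of indices, as large as we wish, such that for $i\in\mathcal I$,

$$H_i\le1,\qquad \sum_{i'\in\mathcal I,\ i'<i}(H_i/H_{i'})^d\le\frac1k,\qquad\text{and}\qquad\sum_{i'\in\mathcal I}(\delta_{i'}/H_{i'})^d=\infty. \tag{14}$$

*Placing the bumps.* Process $i\in\mathcal I$ in increasing order. Call a dyadic cube $W\subset I$ of side $H_i$ *free* if its interior meets no previously selected cell. In every free $W$, select as a cell one dyadic cube $Q$ of side $\delta_i$ having the centre of $W$ as a vertex.

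A cube that is not free either lies in an earlier cell or strictly contains one. Level $i'$ has at most $H_{i'}^{-d}$ cells, so by (14) the cubes of the second kind have total volume at most $1/k$. As long as the earlier cells have total volume at most $1-2/k$, level $i$ therefore adds volume at least $k^{-1}(\delta_i/H_i)^d$. By (14), the total exceeds $1-2/k$ after finitely many levels, and we stop.

Let $0\le\sigma\le1$ be smooth, supported in $(0,1)^d$, and equal to 1 on a closed cube of volume $1-1/k$. Let $\sigma_Q$ be its rescaling to the cell $Q$, and let $Q'\subset Q$ be the corresponding cube. The cubes $Q'$ have total volume greater than $1-3/k$. Put

$$g=g_0+\sum_Q\theta_{i(Q)}\sigma_Q,$$

where $i(Q)$ is the level of $Q$.

In Case A, the gradient of a level-$i$ bump varies over a distance $r$ by at most

$$C\tau\omega(\delta_i)\min(1,r/\delta_i)\le C\tau\omega(r).$$

In Case B each bump has $\|\cdot\|_\beta$-norm at most $C\tau$. The supports are disjoint, so any pair of points involves at most two bumps. Thus $\|g-g_0\|\le C\tau$ in the relevant norm.

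*Test functions.* Fix a cell $Q$ of level $i$, selected in the cube $W$ with centre $z_W$. No earlier cell meets the interior of $W$, and level $i'\ge i$ places at most $(H_i/H_{i'})^d$ cells in it. Hence

$$\int_W(g-g_0)^2\le\sum_{i'\ge i}H_i^d(\delta_{i'}/H_{i'})^d\theta_{i'}^2\le2\delta_i^d\theta_i^2. \tag{15}$$

Choose a smooth $0\le\chi\le1$, supported in $(-1/2,1/2)^d$ and equal to 1 on $[-1/4,1/4]^d$. Choose $\zeta\in C_c^\infty(\mathbb R)$ with $\zeta(r)=r$ on $[-1,1]$. Put $R=H_i$ in Case A and $R=1$ in Case B. For $(z,u,w)\in\mathbb R^d\times\mathbb R\times\mathbb R^{p-d-1}$, define

$$F(z,u,w)=\frac{2kt_{n_i}}{\theta_i}\,\chi\Big(\frac{z-z_W}R\Big)\,R\,\zeta\Big(\frac{u-g_0(z)}R\Big).$$

On $W$ we have $0\le g-g_0\le\theta_i\le R$. Therefore $F\circ\varphi_g=2kt_{n_i}$ on $Q'$, and by (15),

$$n_i\int_W(F\circ\varphi_g)^2\le8k^2n_it_{n_i}^2\delta_i^d=8k^2\delta_i^d/h_{n_i}^d\le8/9.$$

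Derivatives of $F$ of order $r\le\ell+1$ are bounded by $Ct_{n_i}\theta_i^{-1}R^{1-r}$. Interpolating between orders $\ell$ and $\ell+1$ gives $F\in C^s$ and

$$\|F\|_s\le Ct_{n_i}\theta_i^{-1}R^{1-s}.$$

In Case A, (13) gives $\|F\|_s\le C\tau^{-1}B^{1-s}$, which is at most 1 for large $B$. Since $F\circ\varphi_g$ vanishes outside $W$, (12) holds with $\Omega=I$.

In Case B, (13) gives $\|F\|_s\le C\tau^{-1}\delta_i^{s-\beta}$, which is at most 1 when $\min\mathcal I$ is large. Also $k\rho_{n_i}\le C\gamma_i\delta_i\le H_i/4$ for large $B$. So (12) holds with $\Omega=W$.

The choice of $B$ does not depend on $\mathcal I$, so it can be made first. Thus $g\in\mathcal O_k$. As $\tau$ was arbitrary, $\mathcal O_k$ is dense. □

## SUPPLEMENTARY MATERIAL

**Lemma 1.** Let $\xi:\mathbb R^p\to\mathbb R^D$ be measurable, let $A_1,\dots,A_M$ be disjoint Borel sets, and let $X_0,\dots,X_{N'}$ be i.i.d. Fix an integer $k\ge1$. Call an index $i$ *exceptional* if $X_i$ lies in some $A_r$ and there is no representation

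$$\xi(X_i)=\sum_{j\ne i,\ X_j\in A_r}a_j\xi(X_j),\qquad\sum_j|a_j|\le D,\qquad\sum_ja_j^2\le D/k.$$

Then $\mathbb P(0\text{ is exceptional})\le kDM/(N'+1)$.

*Proof.* Consider the vectors $\xi(X_i)$ with $X_i\in A_r$. Among them, choose a basis of their span with maximal absolute determinant in that span. It has at most $D$ members, and is empty if the span is zero. By Cramer's rule, every other vector is a combination of this basis with coefficients in $[-1,1]$.

Remove the chosen indices and repeat, for $k$ rounds in all. An index that survives has $k$ representations with disjoint supports. Their average has at most $kD$ nonzero coefficients, each at most $1/k$ in absolute value. So a surviving index is not exceptional, and at most $kDM$ indices are exceptional in total. By exchangeability, all $N'+1$ indices have the same probability of being exceptional. □

**Lemma 2.** Let Assumptions 1–4 hold, and let $\mathcal K\subset\mathcal X$ be compact. With probability tending to one, the following hold for all $y\in\mathcal K$.

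1. The projection $\widehat\pi_y$ and the fitted polynomial are unique, and $\|\widehat\pi_y-\pi_y\|\le1/2$.
2. We have $|l_j(y)|\le C(Nh^d)^{-1}1(\|X_j-y\|\le h)$.
3. At most $CNh^d$ of the $n$ design points lie within distance $h$ of $y$.

Moreover, for each $x\in\mathcal X$, $Nh^d\sum_jl_j(x)^2v(X_j)\to v(x)R(K^*)/f(x)$ in probability.

*Proof.* Put $u_j=(X_j-y)/h$. For a compactly supported Lipschitz function $\Phi$, we claim that

$$\sup_{y\in\mathcal K}\Big|\frac1{Nh^d}\sum_{j\in I_1}\Phi(u_j)-f(y)\int_{T_y}\Phi\Big|\to0\quad\text{in probability.} \tag{16}$$

The expectations converge uniformly, by rescaling in finitely many charts and using the continuity of $f$ and of the chart gradients. At fixed $y$, Bernstein's inequality bounds the probability of a fixed deviation by $2\exp(-cNh^d)$, and $Nh^d$ exceeds a positive power of $n$. The normalized sum has Lipschitz constant $O(h^{-d-1})$ in $y$, so a net of polynomial size gives (16). The same argument for the whole sample, with $\Phi$ dominating the indicator of the unit ball, proves 3.

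Taking $\Phi(u)=K(\|u\|)uu^T$ shows that the normalized local second-moment matrix converges uniformly to $c_Kf(y)\pi_y$ with $c_K>0$. Thus $\widehat\pi_y$ is unique with probability tending to one, and $\sup_y\|\widehat\pi_y-\pi_y\|\to0$ in probability. Choose $p\times d$ matrices $E_y$ and $\widehat E_y$ whose columns are orthonormal bases of the two ranges, with $\sup_y\|\widehat E_y-E_y\|\to0$. Put

$$\widehat S_y=\frac1{Nh^d}\sum_{j\in I_1}K(\|u_j\|)\,\psi(\widehat E_y^Tu_j)\psi(\widehat E_y^Tu_j)^T.$$

Its entries are combinations of the moments in (16) with $\Phi(u)=K(\|u\|)u^\alpha$, and the coefficients are polynomials in $\widehat E_y$. Hence $\widehat S_y-f(y)S\to0$ uniformly in probability. The matrix $S$ is positive definite, and

$$l_j(y)=(Nh^d)^{-1}K(\|u_j\|)\,e_1^T\widehat S_y^{-1}\psi(\widehat E_y^Tu_j).$$

This proves 1 and 2. The same argument with $K^2$ gives $Nh^d\|l(x)\|^2\to R(K^*)/f(x)$. The last assertion follows from the continuity of $v$. □

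**Lemma 3.** Let the errors be standard normal and $v\equiv1$. Fix $x$ and an estimator $\widehat m_n(x)$. Suppose that for infinitely many $k$ there are $n_k\ge k$, a Borel set $V_k$ and $F_k\in C^s$ such that

$$\|F_k\|_s\le1,\qquad F_k(x)\ge kt_{n_k},\qquad n_k\int_{V_k}F_k^2\,d\mu\le1.$$

Suppose also that $\widehat m_{n_k}(x)$ almost surely uses no response $Y_i$ with $X_i\notin V_k$. Then the set of $m\in C^s$ for which $\widehat m_n(x)-m(x)=O_p(t_n)$ is meagre. In particular, it is not all of $C^s$.

*Proof.* This set is contained in the union over integers $A\ge3$ of

$$\mathcal F_A=\{m:\ \mathbb P_m(|\widehat m_n(x)-m(x)|>At_n)\le1/8\text{ for all }n\ge A\}.$$

For fixed $n$, the law of the sample is continuous in $m$ in total variation. Together with Fatou's lemma, this shows that $\mathcal F_A$ is closed.

Suppose $\mathcal F_A$ contains a closed ball with centre $m_0$ and radius $\delta\in(0,1]$. Choose one of the given $k$ with $\delta k>2A$, and put $m_1=m_0+\delta F_k\in\mathcal F_A$. The event

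$$|\widehat m_{n_k}(x)-m_0(x)|\le At_{n_k}$$

has probability at least $7/8$ under $m_0$ and at most $1/8$ under $m_1$. However, the two laws of the data used by the estimator have Kullback–Leibler divergence at most $n_k\delta^2\int_{V_k}F_k^2\,d\mu/2\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$, a contradiction. Thus each $\mathcal F_A$ is nowhere dense, and Baire's theorem completes the proof. □
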